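# Weak convergence of constant-coefficient Krasnoselski-Mann type schemes in Hilbert spaces: decidable for demiclosed demimetric mappings, undecidable for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

We study all iterative schemes that store finitely many points, combine them affinely with constant coefficients, and evaluate each of $m$ mappings once per step. The question is whether a scheme converges weakly to a common fixed point whenever one exists, in every real Hilbert space. For demiclosed demimetric mappings with prescribed constants we give a necessary and sufficient condition, which is decidable for rational data. For the smaller class of nonexpansive mappings we prove that no algorithm answers the question, already for rational schemes of one fixed, large size. Undecidability persists for systems of split monotone inclusions. It also persists for a single nonexpansive mapping, if several evaluations per step are allowed and convergence of one designated sequence is required.

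*Key words and phrases:* Krasnoselski-Mann iteration, inertial algorithm, demimetric mapping, split monotone inclusion problem, undecidability.

2020 *Mathematics Subject Classification:* 47H09, 47J25, 03D35.

## Introduction

Let $H$ be a real Hilbert space, and write $F(T)$ for the set of fixed points of $T:H\to H$. The common fixed point problem (CFPP for short) for $T_1,\dots,T_m$ is:

$$\text{find } p\in\Gamma:=F(T_1)\cap\dots\cap F(T_m). \tag{1}$$

Many algorithms for this and related problems are assembled from a few standard steps. For hierarchical fixed points of nonexpansive mappings $S,T$, A. Moudafi [10] used

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(\sigma_nSx_n+(1-\sigma_n)Tx_n\big).$$

For split monotone variational inclusions with a linear operator $\mathcal A$, he used [11]

$$x_{n+1}=U_1\big(x_n-\gamma\mathcal A^*(I-U_2)\mathcal Ax_n\big),$$

where $U_1,U_2$ are forward-backward mappings. F. Alvarez and H. Attouch [1] showed that a resolvent may be evaluated at the extrapolated point $x_n+\theta(x_n-x_{n-1})$ when $0\le\theta<1/3$.

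G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [18] combined steps of these three kinds with a demimetric mapping, an adaptive step size and a vanishing steepest descent term. Their estimates use $Sp=p$ at the solution, in which case their problem is an instance of (1). Each new combination of this kind comes with its own convergence proof. This raises a general question, which we study for constant coefficients: *which combinations converge, and can one tell from the coefficients?*

There are reasons to expect a complete test. L. Lessard et al. [8] obtained convergence certificates from semidefinite programs. M. Upadhyaya et al. [19] characterized the existence of quadratic Lyapunov inequalities of a prescribed form, and B. Goujaud et al. [6] automated the search for cycles. In control theory, J.S. Shamma [15] and A. Megretski and S. Treil [9] proved that constant scalings characterize robust stability under time-varying contractions. A. Kharitenko and C.W. Scherer [7] proved an exactness theorem for slope-restricted nonlinearities. These exactness theorems concern strict stability, which a scheme for (1) never has, because every point is a solution when all $T_i=I$.

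In the other direction, stability or boundedness is undecidable for systems with a prescribed saturation [3] or a prescribed pair of matrices [4]. There the prescribed data carry out a computation. In (1) the mappings range over a whole class, and the Gram matrices of the possible orbits form a convex cone. We know of no earlier undecidability theorem in this setting.

Our contributions are the following.

(a) We characterize the constant-coefficient schemes that converge weakly for all demiclosed demimetric mappings with prescribed constants and a common fixed point. The criterion covers all boundary cases and is decidable for rational data (Theorem 1).

(b) Our main result is that the same question for nonexpansive mappings is undecidable, for rational schemes of a fixed size (Theorem 2). Thus no terminating test, based on Lyapunov functions or on anything else, is complete.

(c) We transfer both results to systems of split monotone inclusions (Theorem 3). We also transfer undecidability to the output sequence of a scheme that evaluates one mapping several times per step (Theorem 4).

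(d) We illustrate the criterion on inertial compositions of $m$ relaxed mappings.

## 1 Preliminaries

A mapping $T:H\to H$ is called

(1) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(2) *quasi-nonexpansive* if $F(T)\ne\varnothing$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$, $p\in F(T)$;

(3) *$h$-demimetric*, where $h<1$, if $F(T)\neq\varnothing$ and $\langle x-p,x-Tx\rangle\ge\frac{1-h}2\|x-Tx\|^2$ for all $x\in H$, $p\in F(T)$;

(4) *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Let $\mathcal N$ be the class of nonexpansive mappings, and $\mathcal Q$ the class of demiclosed quasi-nonexpansive mappings. Expanding a square shows that $W$ is demiclosed and $h$-demimetric exactly when $hI+(1-h)W\in\mathcal Q$. Prescribed demimetric constants can therefore be absorbed into the coefficients of a scheme, and it suffices to treat $\mathcal Q$.

Real matrices act on tuples of vectors in the usual way, and $\mathbf 1$ denotes a column of ones. The Gram matrix of a tuple $x$ is $\operatorname{Gr}(x)$. For $b\in[0,\infty)^m$ we put $\|u\|_b^2=\sum_ib_i\|u^i\|^2$. Complex Hilbert spaces are regarded as real ones when mappings act on them.

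**Lemma 1** ([2]). *(i) Nonexpansive mappings are demiclosed.*

*(ii) (Opial) If $\Gamma\ne\varnothing$, $\|x_n-p\|$ converges for every $p\in\Gamma$, and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*(iii) (Kirszbraun-Valentine) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2** (Fejér-Riesz, [13]). *A strictly positive cosine polynomial equals $|g(e^{-i\omega})|^2$ for a real polynomial $g$ without zeros in the closed unit disc.*

**Lemma 3** (Tarski, [17]). *There is an algorithm that decides the truth of first-order sentences over the ordered field $\mathbb R$ with rational coefficients.*

Below, $z_+=\max\{z,0\}$ and $\operatorname{sat}(z)=z_+-(z-1)_+$ act coordinatewise. The next lemma comes from the simulation of a universal Turing machine in which one coordinate stays zero until the machine halts.

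**Lemma 4** (Siegelmann-Sontag, [16]). *There are a rational matrix $R_0$ and a rational vector $c$ with the following property. No algorithm decides, for a rational vector $z_0$ with entries in $[0,1]$, whether some term of the sequence $z_{n+1}=\operatorname{sat}(R_0z_n+c)$ has a positive first coordinate.*

Store the two terms in the definition of sat separately, and add a constant coordinate. The recurrence then becomes

$$a_0=a,\qquad a_{n+1}=(Ra_n)_+, \tag{2}$$

with $a=(z_0,0,1)$ and a fixed rational matrix $R$. We say that **$a$ halts** if some $a_n$ has a positive first coordinate. This property is undecidable, and is unchanged when $R$ and $a$ are multiplied by positive numbers. We therefore assume that all absolute row and column sums of $R$ are at most $1/20$, and that the entries of $a$ lie in $[0,4^{-3}]$.

Throughout, we write

$$\zeta=e^{i\omega},\qquad t=\cos\omega,\qquad s=1-\cos\omega,\qquad G_k=\frac{1-\cos k\omega}{1-\cos\omega}.$$

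For $k\ge1$, $G_k$ is a polynomial in $t$ of degree $k-1$, with $0\le G_k\le k^2$. Also $G_0=0$, $G_1=1$ and $2tG_k=G_{k+1}+G_{k-1}-2$.

For a finite signed measure $\sigma$ on $[0,\pi]$, put $\sigma[k]=\int G_k\,d\sigma$. These numbers determine $\sigma$, and

$$(2t\sigma)[k]=\sigma[k+1]+\sigma[k-1]-2\sigma[1]. \tag{3}$$

Let $\mathcal P$ be the cone of measures with $\sigma[k]\ge0$ for all $k\ge1$. For the probability measure $\lambda=s\,d\omega/\pi$ and an absolutely convergent series $g=g_0+\sum_{l\ge1}g_l\cos l\omega$, we have

$$(g\lambda)[k]=g_0-g_k/2,\qquad k\ge1. \tag{4}$$

Finally, we fix the strictly positive function

$$\varphi=G_2+G_3=3+6t+4t^2=13-6(1-\cos\omega)-2(1-\cos2\omega). \tag{5}$$

Since $t\varphi=3+6\cos\omega+3\cos2\omega+\cos3\omega$, formula (4) gives

$$(t\varphi\lambda)[1]=0,\qquad (t\varphi\lambda)[k]\ge3/2\quad(k\ge2). \tag{6}$$

## 2 Main results

**Assumption 1.** *A scheme consists of real matrices $A,B,C,D$ of sizes $d\times d$, $d\times m$, $m\times d$, $m\times m$ such that:*

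*(C1) $D$ is strictly lower triangular;*

*(C2) $A\mathbf 1+B\mathbf 1=\mathbf 1$ and $C\mathbf 1+D\mathbf 1=\mathbf 1$.*

**Algorithm 1.**

**Initialization.** Take any $x_0\in H^d$.

**Step 1.** For $i=1,\dots,m$ in turn, compute

$$y_n^i=(Cx_n+Du_n)^i,\qquad u_n^i=T_iy_n^i.$$

**Step 2.** Put $x_{n+1}=Ax_n+Bu_n$, increase $n$ by one and repeat.

Condition (C1) makes the algorithm explicit. Condition (C2) makes it commute with translations, so any $p\in\Gamma$ may be moved to the origin. Relaxations, compositions, averages and multi-step inertial terms with constant parameters all have this form.

**Definition 1.** *A scheme is convergent on a class of mappings if the following holds for every $H$, all $T_1,\dots,T_m$ in the class with $\Gamma\neq\varnothing$, and every $x_0$: all components of $x_n$ and $u_n$ converge weakly to one and the same point of $\Gamma$.*

Put $P(z)=D+C(zI-A)^{-1}B$. We first show that convergence on $\mathcal Q$ is equivalent to the following three conditions.

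**(Q1)** The spectral radius of $A$ is less than $1$.

**(Q2)** There is $b\in(0,\infty)^m$ such that $\|P(\zeta)v\|_b\le\|v\|_b$ whenever $|\zeta|=1$ and $v\in\mathbb C^m$.

**(Q3)** Let $E=\mathbb R^{d+m}$. If $x\in E^d$ and $u\in E^m$ satisfy $\operatorname{Gr}(Ax+Bu)=\operatorname{Gr}(x)$ and $\|u^i\|\le\|(Cx+Du)^i\|$ for all $i$, then all components of $(x,u)$ are equal.

**Remark.** Under (Q1), condition (C2) gives $P(1)\mathbf 1=\mathbf 1$. If $P(1)$ does not increase $\|\cdot\|_b$, then the nonnegative form $\|v\|_b^2-\|P(1)v\|_b^2$ has $\mathbf 1$ in its kernel. Hence

$$b^{\mathsf T}P(1)=b^{\mathsf T}. \tag{7}$$

**Lemma 5.** *Conditions (Q1)–(Q3) imply convergence on $\mathcal Q$.*

*Proof.* We begin with the required supply of J.C. Willems [20]. Feed a finitely supported sequence $(v_k)_{k<0}$ in $\mathbb R^m$ into $\xi_{k+1}=A\xi_k+Bv_k$, starting from zero. By (Q1), (Q2) and Parseval's identity, the quadratic form

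$$\sum_{k<0}\big(\|v_k\|_b^2-\|C\xi_k+Dv_k\|_b^2\big)$$

is nonnegative. The attainable states $\xi_0$ form a subspace $\mathcal R$. Let $V(\xi)$ be the infimum of the form over the inputs with $\xi_0=\xi$. As the square of a quotient of a Hilbertian seminorm, $V$ is a nonnegative quadratic form on $\mathcal R$. Appending one more input gives

$$V(A\xi+Bv)\le V(\xi)+\|v\|_b^2-\|C\xi+Dv\|_b^2. \tag{8}$$

Taking $v=0$ gives $V(\xi)\ge\|C\xi\|_b^2$. Moreover, $\mathbf 1=\sum_kA^kB\mathbf 1\in\mathcal R$ and $(C\mathbf 1)^1=1$, so $V(\mathbf 1)>0$. Extend $V$ to $\mathbb R^d$ through a projection onto $\mathcal R$, and then to $H^d$ by summing over an orthonormal basis. Both inequalities hold for $\xi\in\mathcal R\otimes H$, and $V(x)$ is a linear function of $\operatorname{Gr}(x)$.

Move an arbitrary $p\in\Gamma$ to $0$, so that $\|u_n^i\|\le\|y_n^i\|$. Put $\xi_n=x_n-A^nx_0\in\mathcal R\otimes H$ and $\delta_n=\|CA^nx_0\|_b$. By (8),

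$$V(\xi_{n+1})\le V(\xi_n)+2\delta_n\|y_n\|_b.$$

By (C1), there is a constant $K$ with $\|y_n\|_b\le K\|Cx_n\|_b\le K(\sqrt{V(\xi_n)}+\delta_n)$. Thus

$$1+V(\xi_{n+1})\le(1+K'\delta_n)(1+V(\xi_n))$$

for a constant $K'$. Since $\sum\delta_n<\infty$, the sequence $V(\xi_n)$ converges. Therefore $y_n$ and $u_n$ are bounded. By (Q1), $x_n$ is bounded and $V(x_n)$ converges.

Let $\mathcal K$ be the compact convex hull of the cluster points of $\operatorname{Gr}(x_n,u_n)$. Let $\pi_0,\pi_1$ be the linear maps sending $\operatorname{Gr}(x,u)$ to $\operatorname{Gr}(x)$ and $\operatorname{Gr}(Ax+Bu)$. Then $\pi_0\mathcal K=\pi_1\mathcal K$.

Call $Z\in\mathcal K$ *stationary* if $\pi_0Z=\pi_1Z$. The norm inequalities in (Q3) are linear in the Gram matrix and hold on $\mathcal K$. So a stationary element is a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. There is at most one, because $V$ is constant on $\pi_0\mathcal K$ and $V(\mathbf 1)>0$.

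We claim that $0$ lies in the relative interior of $(\pi_0-\pi_1)\mathcal K$. Otherwise some linear functional $\ell$ satisfies $\ell(\pi_1Z)\le\ell(\pi_0Z)$ on $\mathcal K$, with strict inequality somewhere. In particular, $\ell$ is not constant on $\pi_0\mathcal K$.

Start from a minimizer $Z_0$ of $\ell\circ\pi_0$, and choose $Z_{k+1}\in\mathcal K$ with $\pi_0Z_{k+1}=\pi_1Z_k$. Every $Z_k$ is a minimizer, and a cluster point of their Cesàro means is a stationary minimizer. Starting from a maximizer and choosing $\pi_1Z_{k+1}=\pi_0Z_k$ gives a stationary maximizer. This contradicts uniqueness and proves the claim.

Linear maps carry relative interiors onto relative interiors. Hence a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$ lies in the relative interior of $\mathcal K$. The functionals $Z_{jj}+Z_{kk}-2Z_{jk}$ are nonnegative on $\mathcal K$ and vanish at that point, so they vanish on $\mathcal K$. Thus all differences between components of $(x_n,u_n)$ tend strongly to zero.

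It follows that $y_n^i-x_n^1\to0$ and $y_n^i-T_iy_n^i\to0$. By demiclosedness, all weak cluster points of $x_n^1$ lie in $\Gamma$. Also $V(x_n)=V(\mathbf 1)\|x_n^1\|^2+o(1)$, so the distance from $x_n^1$ to $p$ converges. Lemma 1(ii) completes the proof. □

**Lemma 6.** *Convergence on $\mathcal Q$ implies (Q1)–(Q3).*

*Proof.* Taking all $T_i=0$ gives (Q1). For the rest we use the following observation.

$(*)$ Suppose that the points $y_n$ are distinct, $\|u_n\|\le\|y_n\|$ and $\inf_n\|y_n-u_n\|>0$. Put $Ty_n=u_n$, and $T=0$ elsewhere. Then $F(T)=\{0\}$ and $T\in\mathcal Q$, because $z_k-Tz_k\to0$ forces $z_k\to0$.

Fix $\rho>1$. Consider the compact convex hull of the vectors

$$\big(|(P(z)v)^i|^2-|v^i|^2\big)_{i=1}^m,\qquad |z|=\rho,\quad |v|=1.$$

Suppose that it meets $[0,\infty)^m$. Then there are finitely many $z_j$ of modulus $\rho$ and $v_j\ne0$ such that

$$u_n=(z_j^nv_j)_j,\qquad x_n=\big(z_j^n(z_jI-A)^{-1}Bv_j\big)_j,\qquad y_n=(z_j^nP(z_j)v_j)_j$$

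satisfy the linear equations of Algorithm 1 and $\|u_n^i\|\le\|y_n^i\|$. Here $j$ indexes the coordinates of $H$. For each $i$, either $u_n^i=y_n^i$ for all $n$ and we take $T_i=I$, or $(*)$ applies. This gives an unbounded orbit, which is impossible.

Separation therefore gives a probability vector $b$ with $\|P(z)v\|_b\le\|v\|_b$ on $|z|=\rho$. Letting $\rho\downarrow1$ along a subsequence gives such a vector for the unit circle.

Suppose that $b$ has a zero entry. Testing on coordinate vectors shows that $P_{ij}\equiv0$ whenever $b_i>0=b_j$. On $H=\mathbb R$, take $T_i=I$ if $b_i>0$ and $T_i=0$ otherwise, and start from $x_0=\mathbf 1$. The sequence $y_n-\mathbf 1$ is the convolution of $u_n-\mathbf 1$ with the Laurent coefficients of $P$. By induction, $u_n^i=1$ whenever $b_i>0$, although $\Gamma=\{0\}$. This contradiction proves (Q2).

For (Q3) we need an auxiliary orbit. With all $T_i=\tau I$ on $\mathbb C$, the iteration matrix is $M_\tau=A+\tau B(I-\tau D)^{-1}C$. By convergence, the fixed vectors of $M_1$ are exactly the multiples of $\mathbf 1$. So, for $\tau<1$ near $1$, $M_\tau$ has an eigenvalue near $1$ with an eigenvector near $\mathbf 1$. By convergence again, this eigenvalue has modulus less than $1$. Along the corresponding orbit, the points $y_n^i$, $n\ge0$, are distinct for each $i$.

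Now let $(x,u)$ be as in (Q3), and put $y=Cx+Du$. Some orthogonal map $U$ of $E$ carries $x$ componentwise to $Ax+Bu$. Take the direct sum of $(U^nx,U^nu)$ and the auxiliary orbit. It is an orbit for mappings in $\mathcal Q$: use $T_i=I\oplus\tau I$ if $u^i=y^i$, and use $(*)$ otherwise. This orbit converges in a finite-dimensional space, while the distances between components of $(U^nx,U^nu)$ are constant. So these distances are zero. □

**Theorem 1.** *A scheme is convergent on $\mathcal Q$ if and only if (Q1)–(Q3) hold. For rational schemes this is decidable.*

*Proof.* Combine Lemmas 5 and 6. Each condition is a first-order sentence over $\mathbb R$, so Lemma 3 applies. □

We now turn to nonexpansive mappings. We need only schemes of the form

$$y_n=\sum_{l=1}^NP_lu_{n-l},\qquad u_n^i=T_iy_n^i,\qquad \sum_lP_l\mathbf 1=\mathbf 1. \tag{9}$$

Here $x_n=(u_{n-1},\dots,u_{n-N})$ and $P(\zeta)=\sum_lP_l\zeta^{-l}$. The next lemma adapts the multiplier and factorization method of G. Zames and P.L. Falb [21].

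**Lemma 7.** *The scheme (9) is convergent on $\mathcal N$ if the following conditions hold.*

*(N1) There are $\delta>0$ and finite sums $\psi_i=b_i+\sum_{k\ge1}h_{ik}(1-\cos k\omega)$, with $b_i>0$ and $h_{ik}\ge0$, such that*

$$\sum_i\psi_i(\omega)\big(|(P(\zeta)v)^i|^2-|v^i|^2\big)\le-\delta s|v|^2\qquad(\omega\in\mathbb R,\ v\in\mathbb C^m).$$

*(N2) If a tuple $v$ of Euclidean vectors satisfies $\|v^i\|\le\|(P(1)v)^i\|$ for all $i$, then its components are equal.*

*(N3) $\sum_llP_l\mathbf 1=L\mathbf 1$ for some $L\ne0$.*

*Proof.* Move $p\in\Gamma$ to $0$. Put $u_n=0$ for $n<-N$, and define $y_n$ by the sum in (9) for all integers $n$. For $n\ge0$ let

$$\Delta_n(p)=\|y_n\|_b^2-\|u_n\|_b^2\ge0.$$

Factor each $\psi_i$ by Lemma 2, and let $\mathcal G$ be componentwise convolution with the factors. Both $\mathcal G$ and its inverse use only present and past values, and both have summable coefficients. For square-summable $f$,

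$$\|\mathcal Gf\|_{\ell^2}^2=\sum_{i,n}\Big(b_i\|f_n^i\|^2+\frac12\sum_kh_{ik}\|f_n^i-f_{n-k}^i\|^2\Big). \tag{10}$$

Fix $n\ge\max_i\deg\psi_i$. Define $y'$ by letting $\mathcal Gy'$ equal $\mathcal Gy$ up to time $n$ and zero afterwards. Then $y'$ is square-summable and agrees with $y$ up to time $n$. Let $u'$ agree with $u$ up to time $n$, and put $(u'_k)^i=T_i(y'_k)^i$ for $k>n$.

Compare (10) for $u'$ and $y'$ term by term. Nonexpansiveness applies to all terms whose time indices are nonnegative. The remaining terms for $u'$ have a finite sum $K$ that does not depend on $n$. Hence

$$\sum_{k\le n}\|(\mathcal Gu)_k\|^2+\sum_{k=0}^n\Delta_k(p)\le\sum_{k\le n}\|(\mathcal Gy)_k\|^2+K. \tag{11}$$

Next define $u''$ by cutting off $\mathcal Gu$ after time $n$ in the same way. The sequence $\sum_lP_lu''_{k-l}$ equals $y_k$ for $k\le n+1$. Thus (N1) and Parseval's identity give

$$\sum_{k\le n+1}\|(\mathcal Gy)_k\|^2+\frac\delta2\sum_{k\le n}\|u_k-u_{k-1}\|^2\le\sum_{k\le n}\|(\mathcal Gu)_k\|^2. \tag{12}$$

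Adding (11) and (12), we obtain

$$\|(\mathcal Gy)_{n+1}\|^2+\frac\delta2\sum_{k\le n}\|u_k-u_{k-1}\|^2+\sum_{k=0}^n\Delta_k(p)\le K.$$

So $y_n$ and $u_n$ are bounded, $u_n-u_{n-1}\to0$, and $\sum_n\Delta_n(p)<\infty$. In particular, $y_n-P(1)u_n\to0$. Applying (N2) to the cluster points of $\operatorname{Gr}(u_n)$ gives $u_n^i-u_n^1\to0$, and hence $y_n^i-u_n^i\to0$. By Lemma 1(i), all weak cluster points of $u_n^1$ lie in $\Gamma$.

It remains to show that there is only one. Put

$$z_n=\sum_lb^{\mathsf T}P_l(u_n+\dots+u_{n-l+1}).$$

Condition (N1) at $\omega=0$ gives (7), so $z_n-z_{n-1}=b^{\mathsf T}(u_n-y_n)$. For $p,p'\in\Gamma$ we therefore have

$$\Delta_n(p)-\Delta_n(p')=2\langle z_n-z_{n-1},p-p'\rangle,$$

and $\langle z_n,p-p'\rangle$ converges. By (N3), $z_n-L(\sum_ib_i)u_n^1\to0$. If $p$ and $p'$ are both weak cluster points of $u_n^1$, this gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$. Hence $p=p'$. □

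Next we express the nonlinear recurrence (2) by linear conditions. It is known that heavily discounted convex programs can have complicated optimal dynamics [5, 12]. We use this idea together with linear programming duality.

Consider sequences, indexed by $k\ge1$, of vectors with three blocks. Each block has the size of $a$, and the blocks are numbered modulo $3$. Let $\tilde R$ send block $j$ to block $j+1$ by means of $R$. Put

$$(\Lambda X)(k)=X(k+1)+X(k-1),\qquad X(0)=0.$$

Define sequences $e,f$ as follows:

- $e(1)=f(1)=0$, $e(k)=4^{-k}\mathbf 1$ for $k\ge2$, and $f(2)=-e(2)$;
- for $k\ge3$, $f(k)$ agrees with $-e(k)$ outside block $k$;
- block $k$ of $f(k)$ is $a$ for $k=3$, and is zero for $k>3$.

The unknown sequences $r,\eta$ are subject to

$$\begin{gathered}
0\le r\le e,\qquad 0\le\eta\le2e,\\
r-\tilde R\Lambda r-f\ge0,\qquad e+\tilde R^{\mathsf T}\Lambda\eta-\eta\ge0,\\
\text{the first coordinate of each block of } r \text{ is}\le0,
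\end{gathered} \tag{13}$$

and

$$\sum_k\big(e(k)\cdot r(k)-f(k)\cdot\eta(k)\big)=0. \tag{14}$$

**Lemma 8.** *The system (13)–(14) is solvable if and only if $a$ does not halt. In that case it has a solution for which all inequalities are equalities at $k=1$.*

*Proof.* The bounds on $R$ show that

$$|X|\le e\quad\Longrightarrow\quad |\tilde R\Lambda X|\le e/4\ \text{ and }\ |\tilde R^{\mathsf T}\Lambda X|\le e/4\quad\text{at all }k\ge2. \tag{15}$$

Put $r^*(1)=r^*(2)=0$. For $k\ge3$, let $r^*(k)$ have $a_{k-3}$ in block $k$ and zeros elsewhere. Then $0\le r^*\le e$, and $r^*$ solves

$$r(k)=(\tilde R\Lambda r+f)(k)_+,\qquad k\ge2. \tag{16}$$

Indeed, for $k\ge3$ the equation in block $k$ is (2), since $\tilde Rr^*(k+1)$ lies in block $k+2$. In all other cases the right side vanishes by (15). The right side of (16) is a strict contraction in the supremum norm. So $r^*$ is the only bounded solution with $r(1)=0$.

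Let $r'$ and $\eta'$ denote the two left sides in the second line of (13). Since $\Lambda$ is symmetric, the sum in (14) equals

$$\sum_k\big(\eta(k)\cdot r'(k)+r(k)\cdot\eta'(k)\big). \tag{17}$$

For a solution of the system, every product in (17) is nonnegative and therefore zero. By (15), $\eta+\eta'\ge e/2>0$ for $k\ge2$. So in each coordinate either $r$ or $r'$ vanishes, which is (16). Thus $r=r^*$, and the last line of (13) says that $a$ does not halt.

Conversely, suppose that $a$ does not halt, and take $r=r^*$. By (15), the map

$$\eta\mapsto 1_{\{r^*>0\}}\,(e+\tilde R^{\mathsf T}\Lambda\eta)$$

is a strict contraction of $\{0\le\eta\le2e\}$ into itself. Its fixed point satisfies (13) and makes (17) vanish. Both $r$ and $\eta$ vanish at $k=1,2$, which gives the last assertion. □

The next lemma converts this system into conditions of the kind that nonexpansiveness imposes on an orbit.

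**Lemma 9.** *From $a$ one can compute polynomials $q_{ij}(t)$ with rational coefficients, $0\le i\le i_*$, $1\le j\le J$, such that $i_*$, $J$ and a bound on the degrees do not depend on $a$, and:*

*(i) $\varphi q_{0j}+\sum_{i\ge1}q_{ij}=0$ for all $j$, and $q_{0J}=0$;*

*(ii) if $a$ does not halt, there are finite positive measures $\mu_j$ on $(0,\pi]$ such that $\mu_J$ is a nonzero point mass at $\pi$ and $\sum_jq_{ij}s\mu_j\in\mathcal P$ for all $i$;*

*(iii) if $a$ halts, there are finite nonnegative combinations $\chi_i$ of the $G_k$ such that $\sum_i\chi_iq_{ij}<0$ on $[0,\pi]$ for all $j$.*

*Proof.* Introduce $J$ unknown finite positive measures on $[0,\pi]$: a reference measure $\nu$, a measure $\nu_X$ for each scalar coordinate $X$ of $(r,\eta)$, and a last measure $\nu_J$. Put $Q=|64-\zeta^3|^2>0$. A *form* will mean a linear combination of these measures with coefficients in $Q^{-1}\mathbb Q[t]$.

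For an exponentially decaying sequence $X$, put

$$\hat X=-2\sum_kX(k)\cos k\omega,\qquad \check X=\sum_kX(k)G_k.$$

For $k\ge4$, each coordinate of $e$ and $f$ is $4^{-k}$ times a sequence of period $3$. Summing geometric series shows that the coordinates of $\hat e,\hat f$ lie in $Q^{-1}\mathbb Q[t]$. So do those of $\check e,\check f$, because $\check X=(\hat X-\hat X|_{t=1})/(2(1-t))$.

Write each scalar inequality of (13) as "expression $\ge0$". Turn the expression into a form by the substitutions

$$X\mapsto\nu_X-\nu,\qquad\Lambda\mapsto2t,\qquad e\mapsto\hat e\nu,\qquad f\mapsto\hat f\nu. \tag{18}$$

Define four further forms, reading the last one coordinatewise:

$$\tau_1=t\sum_{k\ge2}4^{-k}G_k\,\nu,\qquad\tau_2=(1+2t)\nu,\qquad\tau_3=\nu_J-\nu,$$

$$\tau_4=\check e\cdot(\nu_r-\nu)-\check f\cdot(\nu_\eta-\nu).$$

Let $\sigma_1,\dots,\sigma_{i_*-1}$ be the forms obtained from (18), together with the four forms $Kt\varphi\nu+\tau_l$. Put

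$$\sigma_0=-K't\nu,\qquad\sigma_{i_*}=K't\varphi\nu-\sum_{i=1}^{i_*-1}\sigma_i.$$

The positive integers $K,K'$ are chosen below. Let $q_{ij}$ be $Q$ times the coefficient of the $j$-th unknown in $\sigma_i$. Then (i) holds.

Suppose that $a$ does not halt. With the solution from Lemma 8, take

$$\nu=\lambda,\qquad\nu_X=(1+\hat X)\lambda,\qquad\nu_J=\delta_\pi.$$

These measures are positive, since $|\hat X|\le1/3$. By (3) and (4), for a form $\sigma$ obtained from (18), the number $\sigma[k]$ is the value of the corresponding expression at $k$. So $\sigma\in\mathcal P$ and $\sigma[1]=0$. By (4) and (14), $\tau_l[1]=0$ for all $l$.

Each of these forms is $s$ times a measure whose total variation is bounded independently of $a$. Hence the numbers $\sigma[k]$ and $\tau_l[k]$ are bounded uniformly in $k$ and $a$. By (6), we can fix $K$ and then $K'$, independently of $a$, so that $\sigma_i\in\mathcal P$ for all $i\ge1$. Formula (4) also gives $\sigma_0\in\mathcal P$. Dividing the chosen measures by $sQ$ proves (ii).

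Now let $a$ be arbitrary, and suppose that some positive measures give $\sigma_i\in\mathcal P$ for all $i$. Integrating the identity $\varphi\sigma_0+\sum_{i\ge1}\sigma_i=0$ yields

$$\sigma_0[2]+\sigma_0[3]+\sum_{i\ge1}\sigma_i[1]=0.$$

Every term vanishes. In particular $\int t\varphi\,d\nu=0$, and therefore $\tau_l[1]=0$ for all $l$.

From $\tau_1[1]=0$ and $\sigma_0\in\mathcal P$ we get $(t\nu)[k]=0$ for all $k\ge2$. By (4), $t\nu=ct\lambda$ for some $c\ge0$. So $\nu-c\lambda$ is supported at $t=0$, and $\tau_2[1]=0$ gives $\nu=c\lambda$.

Each $\nu_X-\nu$ is one of the $\sigma_i$, so every $\nu_X$ has mass $c$. So does $\nu_J$, because $\tau_3[1]=0$. If $c>0$, normalize $c=1$. By (3), (4) and $\tau_4[1]=0$, the sequences $X(k)=(\nu_X-\nu)[k]$ then solve (13)–(14). Consequently, if $a$ halts, all the measures are zero.

Finally, suppose that the conclusion of (iii) fails. Then the convex cone of tuples $(Q^{-1}\sum_i\chi_iq_{ij})_j$ in $C[0,\pi]^J$ misses the open cone of strictly negative tuples. The Hahn-Banach and Riesz theorems give positive measures, not all zero, with $\sigma_i[k]\ge0$ for all $i,k$. Hence $a$ does not halt. □

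**Theorem 2.** *There are integers $m,N$ and an algorithm that assigns to each input $a$ of (2) a rational scheme (9), with these $m$ and $N$, such that:*

*(i) if $a$ halts, the scheme is convergent on $\mathcal N$;*

*(ii) if $a$ does not halt, there are nonexpansive mappings of a separable Hilbert space, all fixing $0$, and a bounded orbit for which $u_n^1-u_{n-1}^1$ does not converge weakly.*

*In particular, convergence on $\mathcal N$ is undecidable for rational schemes of this size.*

*Proof.* **Construction.** Put $\varphi_0=\varphi$ and $\varphi_i=1$ for $1\le i\le i_*$. Let

$$\alpha_{ij}=q_{ij}+\tfrac14,\qquad\beta_{ij}=q_{ij}-\tfrac14,\qquad\text{so that}\quad|\alpha_{ij}|^2-|\beta_{ij}|^2=q_{ij}.$$

By Lemma 9(i), $\sum_i\varphi_i|\alpha_{ij}|^2=\sum_i\varphi_i|\beta_{ij}|^2$. Write this function as $\sum_{l=0}^{l_*}c_{jl}\cos l\omega$, where $l_*\ge1$ does not depend on $a$.

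We make it constant by adding rows. For each $j$, each $1\le l\le l_*$ and each choice of sign, add a row $i$ with

$$\varphi_i=\tfrac14(1+|c_{jl}|\mp c_{jl}),\qquad\alpha_{ij}=\beta_{ij}=1\pm\zeta^l,$$

and zeros in the other columns. Put $q_{ij}=0$ throughout the new rows. The two rows for $(j,l)$ contribute $1+|c_{jl}|-c_{jl}\cos l\omega$. So now

$$\sum_i\varphi_i|\alpha_{ij}|^2=\sum_i\varphi_i|\beta_{ij}|^2=c_j,$$

where $c_j$ is a positive rational constant.

The scheme has one mapping for each pair $(i,\varepsilon)$, where $i$ is a row and $\varepsilon\in\{-1,1\}^J$. We list a pair with $i=0$ first. For each $\omega$, equip $\mathbb C^m$ with

$$\langle v,v'\rangle_\omega=2^{-J}\sum_{i,\varepsilon}\varphi_i(\omega)\,v^{i\varepsilon}\,\overline{v'^{\,i\varepsilon}}.$$

The associated norms are uniformly equivalent to the Euclidean norm. Put

$$\mathbf a_j=(\varepsilon_j\alpha_{ij})_{i,\varepsilon},\qquad\mathbf b_j=(\varepsilon_j\beta_{ij})_{i,\varepsilon},\qquad\Phi=\sum_i\varphi_i.$$

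Averaging over signs shows that $\{\mathbf 1,\mathbf a_1,\dots,\mathbf a_J\}$ and $\{\mathbf 1,\mathbf b_1,\dots,\mathbf b_J\}$ are orthogonal systems. Their squared norms are $\Phi,c_1,\dots,c_J$. Define

$$P(\zeta)v=\zeta^{-L}\Big(\frac{\langle v,\mathbf 1\rangle_\omega}{\Phi(0)}\mathbf 1+\sum_j\frac{\langle v,\mathbf b_j\rangle_\omega}{c_j}\mathbf a_j\Big). \tag{19}$$

This is a Laurent polynomial with rational matrix coefficients. For a large $L$ independent of $a$, only the powers $\zeta^{-1},\dots,\zeta^{-N}$ occur, where $N=2L$. With $\vartheta=\Phi/\Phi(0)$, we have

$$P(\zeta)\mathbf 1=\zeta^{-L}\vartheta\,\mathbf 1,\qquad P(\zeta)\mathbf b_j=\zeta^{-L}\mathbf a_j. \tag{20}$$

Since $\vartheta$ is even and $\vartheta(0)=1$, formula (19) defines a scheme (9) that satisfies (N3).

**The case where $a$ does not halt.** Take the measures of Lemma 9(ii), and let $H=\bigoplus_jL^2(\mu_j;\mathbb C)$. For all integers $n$, put

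$$u_n^{i\varepsilon}=(\varepsilon_j\beta_{ij}\zeta^n)_j,\qquad y_n^{i\varepsilon}=(\varepsilon_j\alpha_{ij}\zeta^{n-L})_j.$$

These sequences are bounded, and $y_n=\sum_lP_lu_{n-l}$ by (20). For $k\ge1$,

$$\|y_n^{i\varepsilon}-y_{n-k}^{i\varepsilon}\|^2-\|u_n^{i\varepsilon}-u_{n-k}^{i\varepsilon}\|^2=2\sum_j\int(1-\cos k\omega)q_{ij}\,d\mu_j\ge0.$$

The measures have no atom at $0$, so taking Cesàro means over $k$ gives

$$\|y_n^{i\varepsilon}\|^2-\|u_n^{i\varepsilon}\|^2=\sum_j\int q_{ij}\,d\mu_j\ge0.$$

Thus $y_n^{i\varepsilon}\mapsto u_n^{i\varepsilon}$, $0\mapsto0$ is a well-defined nonexpansive mapping. As in operator interpolation [14], we extend it to $H$ by Lemma 1(iii). The sequences are now an orbit of the scheme. Since $\beta_{0J}=-1/4$ and $\mu_J$ is a point mass at $\pi$, the last component of $u_n^1$ is a nonzero multiple of $(-1)^n$. This proves (ii).

**The case where $a$ halts.** Take the $\chi_i$ of Lemma 9(iii), with $\chi_i=0$ in the added rows. Add a small positive multiple of $G_1+G_2$ to $\chi_0$ and rescale. We may then assume that $G_1$ and $G_2$ have positive coefficients in $\chi_0$, and that $\sum_i\chi_iq_{ij}\le-1$ for all $j$.

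Decompose $v\in\mathbb C^m$ orthogonally as

$$v=z\mathbf 1+\sum_jw_j\mathbf b_j+v^\perp,\qquad\rho=\|v^\perp\|_\omega,$$

and put

$$S_i=2^{-J}\sum_\varepsilon\big(|(P(\zeta)v)^{i\varepsilon}|^2-|v^{i\varepsilon}|^2\big).$$

By (5), $\Phi(0)-\Phi\ge6s$. Hence $0<\vartheta\le1$ and, for some $c>0$,$$\sum_i\varphi_iS_i=-(1-\vartheta^2)\Phi|z|^2-\rho^2\le-cs|z|^2-\rho^2. \tag{21}$$

In each $S_i$, averaging over signs removes all cross terms between $z,w_1,\dots,w_J$. Therefore

$$S_i\le\sum_jq_{ij}|w_j|^2+K_1(|z|+|w|)\rho.$$

Since $\chi_i\ge0$, it follows that

$$\sum_i\chi_iS_i\le-|w|^2+K_2(|z|+|w|)\rho. \tag{22}$$

The constants $c,K_1,K_2$ do not depend on $\omega$ or $v$.

To prove (N2), let $v$ be a tuple as in that condition. Apply (21) at $\omega=0$ to each Euclidean coordinate and sum. This gives $\rho=0$ in every coordinate. Then (22) gives $w=0$ in every coordinate, so the components of $v$ are equal.

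To prove (N1), take a small $\kappa>0$ and put

$$\psi_i=(\kappa^3+s)\varphi_i+\kappa^2s\chi_i.$$

We use $\psi_i$ for all pairs $(i,\varepsilon)$. These functions have the form required in (N1). Indeed, $sG_k=1-\cos k\omega$, and the only negative coefficients come from $\kappa^3\varphi$ through (5). For small $\kappa$ they are outweighed by the coefficients of $\kappa^2s\chi_0$.

By (21) and (22),

$$\sum_i\psi_iS_i\le-\Xi-\kappa^2s|w|^2+K_2\kappa^2s(|z|+|w|)\rho,\qquad\Xi:=(\kappa^3+s)(cs|z|^2+\rho^2).$$

The arithmetic-geometric mean inequality, applied to both factors of $\Xi$, gives $\Xi\ge4\sqrt c\,\kappa^{3/2}s|z|\rho$. So $K_2\kappa^2s|z|\rho\le\Xi/4$ for small $\kappa$. Also, for small $\kappa$,

$$K_2\kappa^2s|w|\rho\le\tfrac12\kappa^2s|w|^2+\tfrac12K_2^2\kappa^2s\rho^2\le\tfrac12\kappa^2s|w|^2+\Xi/4.$$

Consequently, for some $\delta>0$,

$$\sum_i\psi_iS_i\le-\frac s2\big(c\kappa^3|z|^2+\rho^2+\kappa^2|w|^2\big)\le-\delta s|v|^2.$$

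This is (N1), and Lemma 7 proves (i). Undecidability now follows from Lemma 4. □

**Corollary 1.** *(i) Some rational scheme is convergent on $\mathcal N$ but not on $\mathcal Q$.*

*(ii) Among rational schemes satisfying (N1)–(N3), the least possible degree of the $\psi_i$ is not bounded by any total computable function of the coefficients.*

*Proof.* Convergence on $\mathcal Q$ implies convergence on $\mathcal N$. If the converse held for rational schemes, Theorem 1 would contradict Theorem 2.

For a given degree, (N1)–(N3) are decidable by Lemma 3. The scheme (19) satisfies them for some degree exactly when $a$ halts. A computable bound on the degree would therefore decide halting. □

## 3 Application

### 3.1 Split monotone inclusion problem

Let $M_i$ be maximal monotone operators on Hilbert spaces $H_i$, and let $\mathcal A_i:H\to H_i$ be linear with $\|\mathcal A_i\|\le1$. Consider the problem:

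$$\text{find }x\in H\text{ such that }0\in M_i(\mathcal A_ix),\qquad i=1,\dots,m. \tag{23}$$

**Algorithm 2.** Run Algorithm 1 with

$$T_i=I-2\mathcal A_i^*\big(I-(I+M_i)^{-1}\big)\mathcal A_i.$$

**Theorem 3.** *If (Q1)–(Q3) hold and (23) is solvable, Algorithm 2 converges weakly to a solution. For $m,N$ as in Theorem 2, it is undecidable whether a rational scheme (9) makes Algorithm 2 converge weakly to a solution of every solvable problem (23), from every starting point.*

*Proof.* The mapping $Y_i=I-(I+M_i)^{-1}$ is firmly nonexpansive. So is $\mathcal A_i^*Y_i\mathcal A_i$, and hence $T_i$ is nonexpansive. If $p$ solves (23), then

$$\langle x-T_ix,x-p\rangle\ge2\|Y_i\mathcal A_ix\|^2.$$

Thus $\Gamma$ is the solution set of (23), and Theorem 1 applies. By Minty's theorem [2], every nonexpansive $T_i$ arises in this way with $\mathcal A_i=I$. So the second assertion follows from Theorem 2. □

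### 3.2 Fixed point problem for a single mapping

**Theorem 4.** *For rational schemes of a suitable fixed size, run with $T_1=\dots=T_m=T$, the following property is undecidable: for every $H$, every nonexpansive $T$ with $F(T)\neq\varnothing$, and every $x_0$, the sequence $x_n^1$ converges weakly to a fixed point of $T$.*

*Proof.* We enlarge the scheme of Theorem 2. Store two points $c,c'$ that never change, and put $c_i=c+i(c'-c)$. Run that scheme with the nonexpansive mappings

$$\tilde T_iy=c+T(y-c+c_i)-Tc_i,$$

which all fix $c$. In parallel, run $z_{n+1}=(z_n+Tz_n)/2$. Let the first stored point be

$$x_{n+1}^1=z_n+u_n^1-u_{n-1}^1,$$

where $u_n^1$ is the value returned by $\tilde T_1$. The result is a rational scheme satisfying Assumption 1.

If $a$ halts, then $u_n^1-u_{n-1}^1\rightharpoonup0$. By the Krasnoselski-Mann theorem [2], $z_n$ converges weakly to a fixed point of $T$. Hence so does $x_n^1$.

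If $a$ does not halt, take the space $H$, the mappings $T_i$ and the orbit of Theorem 2(ii). Let $\rho>0$ bound the norms of all points of the orbit. In $H\oplus\mathbb R$, take $c=z_0=0$ and $c'=(0,2\rho)$. Define

$$T(0,0)=(0,0),\qquad T(y,2\rho i)=(T_iy,0)\quad\text{for }\|y\|\le\rho.$$

Points at different heights are at least $2\rho$ apart, and their images are at most $2\rho$ apart. So $T$ is nonexpansive, and Lemma 1(iii) extends it to the whole space. The enlarged scheme reproduces the given orbit with $z_n=0$. Therefore $x_n^1$ does not converge weakly. □

## 4 Numerical illustration

**Example 1.** For $0\le\theta\le1$, consider the inertial composition

$$y_n^1=x_n+\theta(x_n-x_{n-1}),\qquad y_n^{i+1}=\tfrac12(y_n^i+T_iy_n^i),\qquad x_{n+1}=y_n^{m+1}. \tag{24}$$

We show that it is convergent on $\mathcal Q$ exactly when

$$m\theta(1+\theta)\le(1-\theta)^2. \tag{25}$$

The matrix $A$ has characteristic polynomial $z^2-2^{-m}(1+\theta)z+2^{-m}\theta$, so (Q1) holds. With $g^i=y^i-u^i$, we have

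$$\sum_i\big(\|y^i\|^2-\|u^i\|^2\big)=2\|y^1\|^2-2\|y^{m+1}\|^2-\frac12\sum_i\|g^i\|^2,\qquad\sum_ig^i=2(y^1-y^{m+1}). \tag{26}$$

At frequency $\omega$, the iteration imposes $y^1=((1+\theta)\zeta^{-1}-\theta\zeta^{-2})y^{m+1}$. At $\omega=0$ the vector $g$ is arbitrary with zero sum, so (7) forces $b$ to be a multiple of $\mathbf 1$. For a given $y^{m+1}$, the first expression in (26) is largest when the $g^i$ are equal. Its value is then

$$4s\Big(\theta(1+\theta)-\frac{|1-\theta\zeta^{-1}|^2}m\Big)|y^{m+1}|^2.$$

Hence (Q2) is equivalent to (25).

Assume (25). In the situation of (Q3), three consecutive iterates lie on a sphere about $0$, and their two increments have the same length $\delta$. By (26),

$$0\le\theta(1+\theta)\delta^2-\frac1m\|y^1-y^{m+1}\|^2.$$

The triangle inequality gives $\|y^1-y^{m+1}\|\ge(1-\theta)\delta$. It is strict when $\theta\delta>0$, since three distinct points of a sphere are not collinear. So $\delta=0$, and (26) then forces all $g^i=0$. This proves (Q3).

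| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| largest $\theta$ | 0.3333 | 0.2361 | 0.1861 | 0.1547 | 0.1328 |

Table 1. Rounded values of the exact bound $2/(m+2+\sqrt{m^2+8m})$ for (24). For $m=1$ it is the constant $1/3$ of [1].

## Conclusion

Weak convergence of constant-coefficient schemes for the CFPP has an exact, decidable criterion for demiclosed demimetric mappings with prescribed constants. For nonexpansive mappings no decidable criterion exists. The demimetric inequality compares each evaluation only with a solution. Nonexpansiveness compares evaluations at all pairs of times, and these comparisons can encode an arbitrary computation.

Our reduction uses a very large number of mappings, coefficients of both signs, and an infinite-dimensional space. It does not settle decidability for two or three nonexpansive mappings evaluated once each, or in a fixed finite dimension.
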